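# Energy-Efficient Job Assignment Beyond Heavy Traffic: General Job Sizes and the Order of the Performance Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the server farm of Fu and Moran, in which processor-sharing servers have finite buffers, each job type has its own available servers, and a job is blocked only when all of these are full. Their deviation bound assumes exponential job sizes and either one job type or heavy traffic. We allow any number of types, any load, and any common job-size distribution with a finite moment of some order above one. We construct policies that, as the scale $h$ grows, attain the largest throughput at the least power. They maximize energy efficiency asymptotically, provided that no server group in use has an effective energy efficiency below that of the farm. At non-critical loads the deviation is $O(h^{-B})$ or $O(h^{-B}\log h)$, according to an explicit property of the optimal flow, where $B$ is the smallest buffer among the saturated groups. For exponential sizes, a common buffer size and strictly ordered efficiencies, we prove matching lower bounds for every policy. The deviation is then polynomial in $h$, not exponential. We also show that the priority policy of Fu and Moran can fail to be asymptotically optimal under their heavy traffic condition.

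## I. Introduction

Servers in a data center differ in speed, in power draw and in the jobs they can serve. The dispatching rule therefore affects how much work is done per unit of energy. Fu and Moran [1], extending [2], studied this in a farm whose server numbers and arrival rates grow in proportion to a parameter $h$. Their policy, PAS, sends each job to the most efficient available server with a vacancy. Their main result asserts that PAS approaches the asymptotically optimal energy efficiency with a deviation exponentially small in $h$. It assumes exponential job sizes, and either a single job type or a heavy traffic condition.

Three questions remain. With several job types outside heavy traffic, neither the optimum nor a policy attaining it is identified in [1]. Non-exponential sizes are examined there only by simulation. Finally, the exponential estimate [1, Proposition 2] bounds the probability of a fluctuation of fixed size, with an exponent depending on that size, so it gives no rate for the mean efficiency.

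Our primary contribution, Theorem 1, addresses all three questions. It holds for every common job-size distribution with a finite moment of some order above one, including deterministic sizes and Pareto sizes of infinite variance. At every load we attain, in the limit, the largest throughput at the least power. At non-critical loads, a policy that we call *Tokens and Pulls* (TAP) has deviation

$$O\big(h^{-B}(\log h)^{\chi}\big).$$

Here $B$ is the smallest buffer of a saturated group, and $\chi\in\{0,1\}$ is read off a transportation problem. The limit is optimal among all policies when every group in use is efficient enough (Condition 2). It is always optimal among policies of asymptotically maximal throughput.

There are two secondary contributions.

- For exponential sizes, strictly ordered efficiencies and at least one saturated group, no policy improves the exponent $B$. If the saturated groups share one buffer size, the logarithm cannot be removed either (Theorem 2).
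- With two job types, PAS can remain a constant away from optimality under the heavy traffic condition of [1], so a different policy is needed.

Section II reviews related work. Sections III and IV give the model and the problem, and Section V defines TAP. Section VI contains the theorems, Section VII the example for PAS, and Section VIII concludes. The longer proofs are in the appendices.

## II. Other Related Work

The analysis of [1] is extended in [3] to servers with several power modes, again with exponential sizes. Exponential convergence in probability for weakly coupled bandits over a finite horizon is proved in [4]. Exponentially small long-run gaps are known for non-degenerate restless bandits [5], [6]. Those results concern finite-state arms whose dynamics do not depend on the scale, whereas here a vacancy can be refilled at a rate of order $h$.

For loss networks with admission control, Xie, Gurvich and Küçükyavuz [7] obtain logarithmic regret with thresholds. The logarithmic reserve below follows that idea, and their rate corresponds to $B=1$. Gurushankar [8] proves mean-field optimality for non-rejecting assignment in discrete time with bounded service times. Neither model has processor sharing.

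One ingredient of TAP, the token rule, is the insensitive assignment of Adan, Hurkens and Weiss [9] and Comte [10], building on [11]. Its asymptotics for identical servers and one job type are in [12]. That rule cannot favor efficient servers, and combining it with priorities destroys its product form. Our main technical step shows that a product form survives rare disturbances, with only polynomial loss in $h$. The proof uses time reversal [13], entropy dissipation in the manner of [14], and a variant of Zachary's immediate-replacement process [15].

## III. Model

There are $K$ server groups. Group $k$ has $hR_k$ servers. Each works at speed $\mu_k$ under processor sharing and holds at most $B_k\ge1$ jobs. It draws power $\varepsilon_k$ when busy and $\varepsilon_k^0\in[0,\varepsilon_k)$ when idle. We write $\mu_s,B_s$ for the parameters of server $s$, and $\bar B=\max_kB_k$.

Jobs of type $j\in\{1,\dots,J\}$ arrive in a Poisson process of rate $h\lambda_j>0$ and can use the groups in $\mathcal K_j\neq\emptyset$. Sizes are independent copies of $S>0$, with

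$$\mathbb ES=1,\qquad \mathbb ES^{1+\alpha}<\infty\quad\text{for some }\alpha\in(0,1].$$

The farm starts empty. A policy assigns each job on arrival without seeing its size, and may use randomization and the past. As in [1], it may block a job only when all available servers are full.

Put

$$c_k=R_k\mu_k,\qquad d_k=\frac{\varepsilon_k-\varepsilon_k^0}{\mu_k},\qquad P_0=\sum_kR_k\varepsilon_k^0 .$$

The number $1/d_k$ is the effective energy efficiency of [1]. Label the groups so that $d_1\le\dots\le d_K$. The letter $C$ denotes positive constants that do not depend on $h$.

## IV. Stochastic Optimization Problem

Let $hy_k$ be the long-run throughput of group $k$, that is, $\mu_k$ times its mean number of busy servers. The objective is the energy efficiency

$$e(y)=\frac{\sum_ky_k}{P_0+\sum_kd_ky_k}.$$

If the time averages of a policy do not converge, our bounds apply to every limit point.

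Let $hx_{jk}$ be the rate at which type $j$ is assigned to group $k$. Blocked jobs go to a virtual group $K+1$ of infinite capacity, available to all types. The work remaining at time $t$ has mean $o(t)$, so every policy satisfies

$$x\ge0,\qquad\sum_{k\in\mathcal K_j\cup\{K+1\}}x_{jk}=\lambda_j,\qquad y_k=\sum_jx_{jk}\le c_k. \tag{1}$$

Let $x^*$ be a vertex of (1) that minimizes $\sum_{j,k}k\,x_{jk}$. Let $y^*$ be its throughput vector, and put $e^*=e(y^*)$.

Augmenting the flow into groups $1,2,\dots,K$ in turn maximizes all the partial sums $y_1+\dots+y_k$ simultaneously. The cost above is a constant minus the total of these partial sums. Hence $y^*$ maximizes each of them, and summation by parts gives

$$\sum_kw_ky_k\le\sum_kw_ky_k^*\qquad\text{whenever }w_1\ge\dots\ge w_K\ge0. \tag{2}$$

In particular, $y^*$ has the largest throughput, and the least power for that throughput. Call group $k\le K$ *saturated* if $y_k^*=c_k$.

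**Condition 1 (non-critical load).** No nonempty sum of the $\lambda_j$ equals a sum of the $c_k$.

**Condition 2 (efficient groups).** $e^*d_k\le1$ whenever $y_k^*>0$.

Condition 1 excludes finitely many hyperplanes. Condition 2 holds, for example, when idle power is large enough. Without it, the objective can reward a policy for contriving to lose jobs (Section VII).

## V. Two-Mode Policy

Assume Condition 1 throughout this section.

### A. Levels and Pools

**Lemma 1.** *The edges $(j,k)$ with $x^*_{jk}>0$ form a forest on the types and groups. Each tree contains exactly one unsaturated group, its root. Let $\ell(\cdot)$ be the index of the root of the tree containing a type or group. Then $\ell(k)\ge k$, and $\ell(k)\ge\ell(j)$ for $k\in\mathcal K_j$.*

*Proof.* Flow could be moved in both directions along a cycle, or along a path between unsaturated groups. This is impossible at a vertex. A tree without an unsaturated group would violate Condition 1.

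If $\ell(k)<k$, shifting flow from $k$ to its root lowers the cost. If $k\in\mathcal K_j$ and $\ell(k)<\ell(j)$, add flow on $(j,k)$ and compensate along the paths to the two roots. This also lowers the cost. ∎

The tree with root $r$ is *level* $r$, and $\Lambda_r$ is the sum of $\lambda_j$ over its types. A level is *open* if its root is available to all its types, and *closed* otherwise. Level $K+1$ is open. Define

$$\chi=\begin{cases}1,&\text{if some level is closed},\\0,&\text{otherwise},\end{cases}\qquad B=\min\{B_k:k\text{ saturated}\}.$$

If no group is saturated, $B$ may be any positive integer. For $J=1$ we always have $\chi=0$. An example with $\chi=1$ is $\mathcal K_1=\{1\}$, $\mathcal K_2=\{1,2\}$ and $\lambda_1<c_1<\lambda_1+\lambda_2<c_1+c_2$.

Fix a level $r$. Its *pool* contains its saturated groups. A closed level has a large integer parameter $A$, and its pool contains one more group, made of root servers. We include as many of these as possible subject to $(1+2/A)b\le\Lambda_r$. Here $hb_k$ is the total speed of pool group $k$, and $b=\sum_kb_k$.

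The remaining root servers are *spare*. For $r\le K$ their total speed is

$$h(\Lambda_r-b+\zeta),\qquad \zeta=c_r-y_r^*>0.$$

Let $v=(v_s)$ be the numbers of vacancies at the pool servers, and let $\mathbf 1_s$ be a unit vector.

### B. Two Assignment Rules

**Token rule.** A *list* $\sigma=(s_1,\dots,s_n)$ is a sequence of pool servers in which each $s$ occurs at most $B_s$ times. Its *content* is the vector of multiplicities. Let $\Gamma(\sigma)$ be the total arrival rate of the level's types that can use some server in $\sigma$. Put

$$\omega(\sigma)=\prod_{p=1}^n\frac{\mu_{s_p}}{\Gamma(s_1,\dots,s_p)},\qquad W(v)=\sum_{\sigma\text{ of content }v}\omega(\sigma).$$

On an arrival, draw a list of content $v$ with probability proportional to $\omega$. The job takes the first available server in the list. If there is none, it takes an available spare vacancy.

A job that finds neither is a *stray*. It takes an available vacancy in the lowest level that has one, and is blocked if there is none. By Lemma 1, strays only move to higher levels.

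**Pull rule** (closed levels only). The tree flow is an affine function of the totals sent to the saturated groups, and it is positive at $x^*$. Fix $\delta\in(0,1)$ with $\delta\Lambda_r\le\zeta/4$ such that this flow stays positive when each total lies in $[(1-\delta)c_k,(1+\delta)c_k]$. Take $A\ge2/\delta$, and put

$$m_k=\lceil (b_k/b)A\log h\rceil .$$

Let $U_k$ be the number of non-full servers in pool group $k$. Server $s$ of that group requests jobs at rate

$$a_s^1(v)=\begin{cases}(1+1/A)\,hb_k/\max(U_k,m_k),&v_s=1,\\ hb_k/A^2,&v_s\ge2,\end{cases} \tag{3}$$

and at rate zero when full.

Call $v$ *regular* if, in each pool group, $(1-\delta/2)m_k\le U_k\le Am_k$ and at most $A$ servers have two or more vacancies. Call the level regular if $v$ is regular and some spare server has a vacancy.

For regular $v$ and large $h$, the requests of group $k$ total between $(1-\delta)hb_k$ and $(1+2/A)hb_k$. Randomized routing along the tree can therefore meet the requests of the saturated groups exactly. Since $(1+2/A)b\le\Lambda_r$, the flow left for the root covers the requests of its pool servers. The rest goes to spare vacancies. This is the pull rule, and it creates no strays.

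### C. The Policy

An open level always uses the token rule. A closed level keeps a flag $Y\in\{0,1\}$, initially $0$. The flag is set to $1$ at the rings of a Poisson clock of rate $\kappa$. It is reset to $0$ at rate $1$ while the level is irregular. The level uses the pull rule when $Y=1$ and it is regular, and the token rule otherwise.

This defines TAP. It never blocks a job that has an available vacancy. The pull rule keeps about $\log h$ vacancies for the types that cannot use the root, and the token rule restores equilibrium when this reserve fails.

The constant $A$ and the negative power $\kappa$ of $h$ are chosen in Appendix C. They depend on the size distribution only through $\alpha$. Since $\omega$ depends only on the sequence of groups, lists can be sampled by a recursion on the group totals, in time polynomial in $h$ for fixed $K$.

## VI. Deviation Analysis

### A. Relaxation Bound

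**Proposition 1.** *Every policy satisfies $e(y)\le e^*+C\sum_k(y_k^*-y_k)$. Under Condition 2, every policy satisfies $e(y)\le e^*$.*

*Proof.* Let $z=\sum_k(y_k^*-y_k)\ge0$. Inequality (2) with $w_k=d_K-d_k$ gives $\sum_kd_ky_k\ge\sum_kd_ky_k^*-d_Kz$. This proves the first claim for small $z$. For other $z$, use $e(y)\le1/d_1$.

Under Condition 2, inequality (2) with $w_k=(1-e^*d_k)^+$ gives

$$\sum_k(1-e^*d_k)y_k\le\sum_k(1-e^*d_k)y_k^*=e^*P_0.\qquad∎$$

### B. Convergence in Performance

**Theorem 1.** *Consider the model of Section III.*

1. *At every load there are policies with $y\to y^*$, and hence $e(y)\to e^*$, as $h\to\infty$.*
2. *Under Condition 1, TAP satisfies, for all large $h$,*
$$\max_k|y_k-y_k^*|+|e(y)-e^*|\le C\,h^{-B}(\log h)^\chi .$$

*These policies are asymptotically optimal among those whose total throughput divided by $h$ tends to $\sum_ky_k^*$. Under Condition 2 they are asymptotically optimal among all policies, and the bound in part 2 also bounds the gap between TAP and the best policy for the same $h$.*

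The proof treats one level at a time.

**Proposition 2.** *Assume Condition 1. For each level $r$ and each $M$, there are parameters for that level and an exponent $M'$ with the following property. Suppose that the lower levels produce strays at long-run rate at most $h^{-M'}$. Then, for large $h$:*

- *each pool server $s$ is idle with probability at most $Ch^{-B_s}(\log h)^\chi+h^{-M}$;*
- *if $r\le K$, level $r$ produces strays at rate at most $h^{-M}$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Choose parameters from the highest level downward. Give each level an exponent $M\ge B$ that exceeds every $M'$ chosen above it by at least one. Induction from the lowest level then verifies the hypothesis of Proposition 2 at every level.

For saturated $k$, the difference $c_k-y_k$ equals $c_k$ times the idle fraction, so it has the stated order. The groups of a level $r\le K$ have total throughput $h\Lambda_r$, up to the strays entering and leaving. This gives the bound for the root. Since $e$ is Lipschitz near $y^*$, part 2 follows.

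Part 1 is proved in Appendix D. The optimality statements follow from Proposition 1. ∎

For $J=1$ and exponential sizes, asymptotic optimality does not need Condition 2, because every policy has asymptotically maximal throughput. Indeed, let $V$ be the total number of vacancies and $c=\sum_{k\in\mathcal K_1}c_k$. Consider the balance of crossings between $V=i$ and $V=i+1$.

- If $\lambda_1\le c$, then $\mathbb P(V=i+1)\ge(1-o(1))\mathbb P(V=i)$ for each fixed $i$, so blocking vanishes.
- If $\lambda_1>c$, then $\mathbb P(V=i+1)\le(c/\lambda_1)\mathbb P(V=i)$, so only $O(1)$ available servers are idle on average.

### C. Lower Bounds

**Theorem 2.** *Let sizes be exponential and let $d_1<\dots<d_K$. Assume Condition 1, Condition 2 with strict inequalities, and that some group is saturated. For large $h$, every policy satisfies*

$$e^*-e(y)\ge h^{-B}/C .$$

*If all saturated groups have buffer $B$, then*

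$$e^*-e(y)\ge h^{-B}(\log h)^\chi/C .$$

The proof is in Appendix E. In the second case, the best achievable deviation from the asymptotic optimum has order exactly $h^{-B}(\log h)^\chi$.

Theorem 2 is compatible with the fixed-tolerance estimate in [1, Proposition 2]. It rules out reading that estimate as an exponential bound on the efficiency deviation, even for $J=1$.

## VII. An Example for PAS

Take three groups with $R_k=B_k=1$, speeds $(0.49,\,0.99,\,0.49)$ and $d_1<d_2<d_3$. Let sizes be exponential, $\lambda_1=\lambda_2=1$, $\mathcal K_1=\{1,2\}$ and $\mathcal K_2=\{2,3\}$.

The heavy traffic condition of [1] requires that, if every server accepted every compatible arrival, each type would have on average at most one available server with a vacancy. Here that average is below $0.49+0.99/2<1$. Condition 1 also holds, and all groups are saturated, so $\sum_ky_k^*=1.97$.

Under PAS, let $V_k$ be the number of idle servers in group $k$, and let $q=\mathbb P(V_1=V_2=0)$. The process $V_1$ is a birth–death chain with $\mathbb P(V_1\ge2)\le0.49^2$. Balance at $(V_1,V_2)=(0,0)$ gives $\mathbb P(V_1=1,V_2=0)\le1.48q$. Hence

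$$y_3\le\mathbb P(V_2=0)\le0.49^2+2.48q .$$

Type 1 is blocked with probability $q$. Therefore, for every $h$,

$$\sum_ky_k\le\min\{2-q,\ 1.48+0.49^2+2.48q\}<1.92 .$$

Take idle power large enough that every $1-e^*d_k$ is positive. Then $\sum_k(1-e^*d_k)(c_k-y_k)$ is bounded away from zero, and so is $e^*-e(y)$. The asymptotic optimality claim of [1] thus fails in this example, while TAP has deviation $O(1/h)$.

Under PAS, groups 1 and 2 each receive arrivals at a rate above their capacity, so $y_1\to c_1$ and $y_2\to c_2$. If $d_3$ is so large that $e^*d_3>1$, then PAS exceeds $e^*$ by starving group 3. Condition 2 therefore cannot be dropped from the second claim of Proposition 1.

## VIII. Conclusions

Under Condition 2, the asymptotically optimal energy efficiency is given by a transportation problem at every load. It is attainable for every common size distribution with a finite moment of order above one. At non-critical loads, buffer sizes determine the exponent in the deviation bound, and closed levels contribute a logarithm.

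Several limits remain. We give no rate at critical loads, and the lower bounds are for exponential sizes. We do not treat type-dependent size distributions, or the unrestricted optimum when Condition 2 fails. Unlike PAS, TAP uses the arrival rates. Its constants are not tuned for small farms.

## Appendix A: Preliminary Estimates

### 1) Reduction to a finite chain

Put $Z=\lceil N\min(S,N)\rceil$ and $\theta=\mathbb EZ$. Let $S_N$ be the sum of $Z$ independent exponential phases of rate $\theta$. Then $\mathbb ES_N=1$, $S_N\to S$ in distribution, and $\theta\to\infty$ as $N\to\infty$. The $(1+\alpha)$-moments of $S_N$ and $Z/\theta$ are bounded.

For fixed $h$, the long-run averages under TAP converge as $N\to\infty$. To see this, note that a job stays at most $\max_k(B_k/\mu_k)$ times its size. The farm is therefore empty whenever the $M/G/\infty$ queue with these holding times is empty.

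The flags at the starts of that queue's cycles form a finite Markov chain. It can reach the all-zero state from anywhere, through a burst of arrivals that makes every closed level irregular.

Couple $S_N\to S$ almost surely. In the limit system, almost surely no arrival or clock epoch coincides with a completion. Hence all decisions in a cycle agree for large $N$. Cycle lengths and arrival counts converge, and their means do not depend on $N$, so they converge in $L^1$. The transition probabilities and cycle rewards therefore converge, and so do the long-run averages.

From now on, sizes are distributed as $S_N$ and the farm is a stationary finite chain. Each estimate holds for large $h$ and then for all large $N$, with constants independent of $N$.

A pool state $x$ records, for each server, the multiset of current phases of its jobs. Each of $n$ jobs at $s$ ends its phase at rate $\theta\mu_s/n$. Call arrival rates $a_s(v)$ *balanced* if some probability distribution $\pi$ satisfies

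$$\pi(v)a_s(v)=\pi(v-\mathbf 1_s)\mu_s\qquad(v_s>0).$$

Extend $\pi$ to pool states by giving the jobs independent phases with law $\gamma_i=\mathbb P(Z\ge i)/\theta$. Let $L$ be the generator of the pool with these arrival rates.

Let $L^*$ describe the following process. Jobs enter $s$ at rate $a_s$, in a phase distributed as $Z$. They move down one phase at a time at the same phase rates, and leave from phase 1.

Write $x+(s,i)$ for $x$ with an extra phase-$i$ job at $s$. The $\pi$-flux of $L$ equals

- $\pi(x)a_s(x)$ from $x$ to $x+(s,1)$;
- $\pi(x)a_s(x)\mathbb P(Z=i)$ from $x+(s,i)$ to $x$.

These equal the opposite fluxes of $L^*$. The phase moves match in the same way, and the total exit rates agree. Thus $\pi$ is stationary and $L^*$ is the time reversal of $L$, as in [13].

### 2) The token rule

For a closed level, let $\mathcal H$ be the set of $v$ in which each pool group $k$ has exactly $m_k$ servers with one vacancy, and all others are full.

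**Lemma 2.** *The token rule has balanced rates $a_s^0$, with $\pi^0\propto W$ and $a_s^0(v)\ge1/C$ for $v_s>0$. Moreover,*

$$\pi^0(v_s=B_s)\le Ch^{-B_s},\qquad\pi^0\Big(\sum_sv_s\ge n\Big)\le C\exp(-n/C).$$

*The lists extending any given list $\sigma$ have total weight at most $Q\,\omega(\sigma)$, where $Q=O(1)$. For a closed level, $\pi^0(\mathcal H)\ge h^{-4}$.*

*Proof.* The rate formula is known [10], but we include the argument. Fix a list of content $v-\mathbf 1_s$, with prefixes $\sigma_0,\dots,\sigma_{n-1}$. Put $t_0=0$ and

$$t_p=\prod_{i=1}^{p-1}\Gamma(\sigma_i)^{-1}\prod_{i=p}^{n-1}\Gamma(\sigma_i,s)^{-1}.$$

Inserting $s$ at position $p$ gives weight $t_p/\Gamma(\sigma_{p-1},s)$, apart from the common product of speeds. The inserted entry is taken at rate $\Gamma(\sigma_{p-1},s)-\Gamma(\sigma_{p-1})$. Weight times rate is $t_p-t_{p-1}$, which sums over $p$ to $t_n$. Summing over the shorter lists gives

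$$a_s^0(v)W(v)=\mu_sW(v-\mathbf 1_s).$$

Since $t_p\le t_n$, we also have $W(v)\le C(n/h)W(v-\mathbf 1_s)$. As $n\le Ch$, this gives $a_s^0\ge1/C$.

Next, there is $\psi>0$ such that the total speed of any nonempty set of pool groups is at most $1-\psi$ times the arrival rate of the level's types that can use it. There are two cases.

- If the set contains no root servers, some type feeding it in $x^*$ also feeds a group outside it, on the path to the root.
- If the set contains root servers, the flow of $x^*$ into its groups exceeds its speed, divided by $h$, by $\Lambda_r-b$. This is bounded away from zero.

Consequently, when a list is extended by one entry from a group already present, the weight factors sum to at most $1-\psi$. At most $K$ entries introduce a new group, and for those the factors sum to at most $C$. Extensions by $n$ entries therefore have total relative weight at most

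$$C(n+1)^K(1-\psi)^n. \tag{4}$$

This gives $Q=O(1)$ and, since $W(0)=1$, the tail bound. Prescribing $B_s$ positions for server $s$ multiplies (4) by at most $n^{B_s}(C/h)^{B_s}$. Summing over $n$ gives the idle bound.

Finally, put $n=\sum_km_k\le A\log h+K$. Since $\Gamma\le h\Lambda_r$,

$$\sum_{v\in\mathcal H}W(v)\ge(1-o(1))\Big(\frac b{\Lambda_r}\Big)^n\frac{n!}{\prod_km_k!}\prod_k\Big(\frac{b_k}b\Big)^{m_k}.$$

For large $h$ we have $\Lambda_r/b\le1+3/A$, so $(b/\Lambda_r)^n\ge h^{-3}/C$. Each $m_k$ is within $O(1)$ of $nb_k/b$. By Stirling's formula, the multinomial probability is at least $n^{-K/2}/C$. Dividing by the normalizing constant, which is at most $Q$, gives $\pi^0(\mathcal H)\ge h^{-4}$. ∎

### 3) The pull rule

**Lemma 3.** *The rates (3), extended to all $v$, are balanced. For large $A$, their law $\pi^1$ satisfies*

$$\pi^1(\mathcal H)\ge h^{-2K},\qquad\pi^1(v\text{ irregular})\le Ch^{-c_0A},$$

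*where $c_0>0$ does not depend on $A$.*

*Proof.* Balance holds for the product, over the pool groups, of the weights

$$\prod_{i=1}^{U_k}\frac{\max(i,m_k)}{(1+1/A)n_k}\ \prod_{s:\,v_s\ge1}\Big(\frac{A^2}{n_k}\Big)^{v_s-1}.$$

Here $n_k=hb_k/\mu_k$ is the size of group $k$, and $s$ runs over that group. Given the set of non-full servers, each independently has two or more vacancies with probability $O(1/h)$. Also,

$$\frac{\pi^1(U_k=i)}{\pi^1(U_k=i-1)}=\big(1+O(1/h)\big)\Big(1-\frac{i-1}{n_k}\Big)\frac{\max(i,m_k)}{i\,(1+1/A)} .$$

For large $A$ and $h$, this ratio is

- at least $1+\delta/8$ for $i\le(1-\delta/4)m_k$;
- at least $\exp(-1/A)$ for $i\le m_k$;
- at most $\exp(-1/(2A))$ for $i>m_k$.

The first and third bounds show that $U_k$ leaves $[(1-\delta/2)m_k,Am_k]$ with probability at most $C\exp(-c_1m_k)$, where $c_1>0$ does not depend on $A$. The ratios $b_k/b$ are bounded below uniformly in large $A$. Given $U_k\le Am_k$, more than $A$ servers have multiple vacancies with probability at most $(C\log h/h)^A$. This proves the bound on irregularity.

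The second and third bounds, with $m_k\le A\log h+1$, give $\pi^1(U_k=m_k)\ge1/(Ch\log h)$. Given $U_k=m_k$, multiple vacancies have probability $o(1)$. Multiplying over the groups gives the bound for $\mathcal H$. ∎

### 4) The spare servers

Let $r\le K$ and divide time into slots of length $u$. Call

$$h(\Lambda_r-b+\zeta/2)u$$

the *quota* of a slot.

**Lemma 4.** *There are constants $u$ and $T_0$, with $T_0$ a multiple of $u$, for which the following hold.*

*(a) Consider the event that the spare servers are all full at some $t\in[0,t_*]$, although during $[-T_0,t]$ no slot brought them more than its quota. Under any policy, its probability is at most $C(1+t_*)\exp(-h/C)$.*

*(b) Let the pool run under the token rule from law $\pi^0$, with no incoming strays. The number of the level's jobs not placed in the pool during a slot exceeds the quota with probability at most $C\exp(-h/C)$.*

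*Proof.* (a) Put $c'=\Lambda_r-b+\zeta$ and $\tau_r=B_r/\mu_r$. There are $hc'\tau_r$ spare places, and a job stays at most $\tau_rS_N$.

Fix a slot. The jobs that arrived more than $T_0$ before it and can still be present are dominated by a Poisson variable with mean at most $Ch\,\mathbb E(\tau_rS_N-T_0)^+$.

A job admitted $i\ge1$ slots earlier can be present only if $\tau_rS_N>(i-1)u$. The sizes of successive admitted jobs are independent copies of $S_N$. Pad each slot to its quota with further copies. The recent jobs, including those of the current slot, are then bounded by a sum of finitely many binomial variables, with total mean at most

$$h(c'-\zeta/2)(\tau_r+2u).$$

For small $u$ and then large $T_0$, the two means add up to at most $h(c'-\zeta/4)\tau_r$. Chernoff bounds and a union bound over the slots finish the proof.

(b) Given $v$, the residual sizes under $\pi^0$ are independent with density $\mathbb P(S_N>\cdot)$. A job in group $k$ with residual size at most $u\mu_k/B_k$ finishes within the slot. For any $\eta>0$, this has probability at least $(1-\eta)u\mu_k/B_k$ once $u$ is small, uniformly in large $N$.

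By Lemma 2 and Chernoff bounds, the following hold outside an event of probability $C\exp(-h/C)$. There are at most $\eta hu$ vacancies at both ends of the slot, at least $h(b-C\eta)u$ completions, and at most $h(\Lambda_r+\eta)u$ arrivals. At most $h(\Lambda_r-b+C\eta)u$ jobs then miss the pool. Take $\eta$ small. ∎

## Appendix B: Stability of the Product Form

**Lemma 5.** *Let $X$ be the state of a pool in the stationary farm. Let $Y$ be a flag with values in $\{0,1\}$, or identically $0$. Let $a^y$ be balanced rates with laws $\pi^y$, lying in $[h^{-1},h^2]$ whenever $v_s>0$. Assume the following.*

- *The actual entry rates $\tilde a_s$ have total at most $Ch$, and $\mathbb E\sum_s|\tilde a_s-a_s^Y|\le\xi$.*
- *The flag changes at rate at most $1$, at mean rate at most $\xi$, and never together with $X$.*
- *The probabilities $\nu^y(x)=\mathbb P(X=x,Y=y)$ are all positive.*

*For each $M$ there is $M''$, depending only on $M,\alpha,\bar B,K$, such that $\xi\le h^{-M''}$ implies, for large $h$,*

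$$\sum_{v:\,v_s>0}\big|\nu^y(v)a_s^y(v)-\nu^y(v-\mathbf 1_s)\mu_s\big|\le h^{-M}\qquad\text{for all }s,y. \tag{5}$$

*If $a^0$ is the token rule and $Q\le Ch^{K+1}$, then also*

$$\sum_x\big|\nu^0(x)-\mathbb P(Y=0)\,\pi^0(x)\big|\le h^{-M}. \tag{6}$$

*Proof.* Put $f^y=\nu^y/\pi^y$. Norms are in $L^1(\pi^y)$.

**Step 1: the density changes little across transitions.** The balance equations of $(X,Y)$ give $\|(L^y)^*f^y\|\le3\xi$. Define

$$D^y=\sum_{x\ne x'}\pi^y(x)L^y(x,x')\Big(\sqrt{f^y(x')}-\sqrt{f^y(x)}\Big)^2 .$$

By stationarity, $\log f^Y(X)$ has mean drift zero. We bound the contributions to this drift.

Given $(X,Y)=(x,y)$, a transition to $x'$ has mean rate $L+q\ge0$, where $L=L^y(x,x')$. The term $q$ vanishes except for arrivals, where $q^2/L\le h^3|q|$. With $t=f^y(x')/f^y(x)$,

$$(L+q)\log t\le2(L+q)(\sqrt t-1)\le L(t-1)-\tfrac L2(\sqrt t-1)^2+\frac{2q^2}L .$$

Multiply by $\nu^y(x)$ and sum. The terms $L(t-1)$ cancel because $\pi^y$ is stationary. So these transitions contribute at most $2h^3\xi-\frac12\sum_yD^y$.

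Let $F(x,y)\le\nu^y(x)$ be the flux of flag changes out of $(x,y)$, with total $\phi\le\xi$. Balance and the bounds on the rates give $|\log(\pi^0/\pi^1)|\le Ch\log h$. By Jensen's inequality, flag changes contribute at most

$$\sum_{x,y}F(x,y)\log\frac{\nu^{1-y}(x)}{F(x,y)}+C\phi h\log h\le\phi\log\frac1\phi+C\phi h\log h .$$

Hence $D^y\le Ch^3\sqrt\xi$.

Now drop the index $y$. Apply the Cauchy–Schwarz inequality on the departure transitions, whose fluxes were given in Appendix A. This yields

$$\Delta:=\sum_{s,x,i}\pi(x)a_s(x)\mathbb P(Z=i)\,\big|f(x+(s,i))-f(x)\big|\le D+2\sqrt{Ch^3D}\le Ch^3\xi^{1/4}.$$

**Step 2: draining one server.** Fix $s$. Obtain a generator $G$ from $L^*$ by two changes. Delete all arrivals. At each server other than $s$, replace every departing job at once by a new job whose phase is distributed as $Z$.

Under $G$ the servers are independent, and $s$ drains. The deleted arrivals and the added replacements each change $L^*f$ by at most $\Delta$ in norm. Therefore

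$$\|Gf\|\le3\xi+2\Delta .$$

Let $\rho_n$ be the law of $n$ independent phases with law $\gamma$. It is invariant at servers with replacement. At $s$, the omitted replacement term is nonnegative, so $\rho_nG\le\mu_s\rho_{n-1}$ as measures. By induction,

$$\rho_n\exp(tG)\le\sum_{i=0}^n\frac{(\mu_st)^i}{i!}\,\rho_{n-i}.$$

Changing $v_s$ by one changes $\pi(v)$ by a factor of at most $Ch^2$. Thus $\pi\exp(tG)\le Ch^{2\bar B}(1+t)^{\bar B}\pi$, and

$$\|\exp(tG)f-f\|\le Ch^{2\bar B+3}(1+t)^{\bar B+1}\xi^{1/4}. \tag{7}$$

**Step 3: the density nearly ignores that server.** Take $T\ge1$ and $t=2T/\mu_s$. Let $g_s(x)$ be the expectation of $f$ after running the other servers under $G$ for time $t$, with $s$ set to empty. This nonnegative function does not depend on the state of $s$.

Let $|x_s|$ be the sum of the phases at $s$. Drive server $s$ by a Poisson clock of rate $\theta\mu_s$. Until the server is empty, each tick lowers $|x_s|$ by one. So if $|x_s|\le\theta T$, it is empty at time $t$ unless fewer than $\theta T$ ticks occur.

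One tick maps $\sum_n\rho_n$ to at most $(1+1/\theta)\sum_n\rho_n$. Consequently,

$$\big\|(\exp(tG)f-g_s)\mathbf 1\{|x_s|\le\theta T\}\big\|\le Ch^{2\bar B}\exp(T)\,\mathbb P\big(\mathrm{Poisson}(2\theta T)<\theta T\big).$$

For fixed $h$ and $T$, the right side tends to zero as $N\to\infty$.

In the actual farm, flux balance bounds the mean number of phase-$i$ jobs by $Ch\gamma_i$. The moment assumption gives $\sum_{i>\theta T/\bar B}\gamma_i\le CT^{-\alpha}$. Hence the event $\{|x_s|>\theta T\}$ has probability at most $\tau=ChT^{-\alpha}$ under $\nu$. The same bound holds under $\pi$, conditionally on $v$ and the other servers.

On this event, $f$ has norm at most $\tau$. For $\tau\le1/2$, the norm of $g_s$ there is at most $2\tau$ times its norm on the complement. Combining these facts with (7),

$$\|f-g_s\|\le Ch^{2\bar B+3}T^{\bar B+1}\xi^{1/4}+ChT^{-\alpha}+o_N(1)=:\eta ,$$

provided that the right side is small. Choose first $T$ and then $1/\xi$ as large powers of $h$. This makes $\eta$ smaller than any prescribed power of $1/h$.

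**Step 4: conclusion.** Let bars denote conditional expectation under $\pi$ given $v$, so that $\bar f(v)=\nu(v)/\pi(v)$. The function $\bar g_s$ does not depend on $v_s$, and $\|\bar f-\bar g_s\|\le\eta$. The left side of (5) equals

$$\sum_{v:\,v_s>0}\pi(v)a_s(v)\,|\bar f(v)-\bar f(v-\mathbf 1_s)|\le(h^2+\mu_s)\eta .$$

This proves (5).

Averaging over the phases at $s$ is a contraction that fixes $g_s$, so it moves $f$ by at most $2\eta$. Doing this successively for all servers gives $\|f-\bar f\|\le Ch\eta$.

For the token rule, draw a list with probability proportional to $\omega$. Its content has law $\pi^0$. Telescope $\bar f(v)-\bar f(0)$ along its prefixes. A given list occurs as a prefix with at most $Q$ times its own probability. The lists of content $v$ ending in $s$ have total probability at most $C\pi^0(v)a_s^0(v)/h$. Summing the last display over $s$ therefore gives

$$\|\bar f-\bar f(0)\|\le CQh^2\eta .$$

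So $f^0$ is close to a constant. Comparing total masses identifies the constant and proves (6). ∎

## Appendix C: Proof of Proposition 2

Put $M_1=M+6$. Let $M_2\ge M_1$ be the exponent that Lemma 5 supplies for accuracy $h^{-M_1}$. Set

$$\kappa=h^{-M_2-3},\qquad t_*=\kappa^{-2},\qquad M'=3M_2+10 .$$

For large $N$, the lower levels produce strays at rate at most $\kappa^3$. Their evolution does not depend on level $r$.

For a closed level, choose $A$ large enough for Lemma 3 and so that

$$h^{2K+2-c_0A}\,t_*\to0 .$$

This is possible because $M_2$ and $c_0$ do not depend on $A$. The two directions of flag change have equal mean rates, so

$$\mathbb P(Y=1,\text{ level irregular})=\kappa\,\mathbb P(Y=0)\le\kappa. \tag{8}$$

The entry rates differ from $a^Y$ only on this event or through strays. Every pool state is reachable under the token rule, and a ring can occur in any state. Thus Lemma 5 applies with $\xi=Ch^2\kappa\le h^{-M_2}$. It applies to open levels with $Y\equiv0$.

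**Open levels.** Equation (6) and Lemma 2 give the idle bound.

Let $r\le K$. Use (6) to couple the pool at time $-T_0$ with a copy that has law $\pi^0$ and receives no strays. The two agree on $[-T_0,0]$, except with probability $h^{-M_1}+T_0\kappa^3$. By Lemma 4, the spare servers are all full at time $0$ with probability $O(h^{-M_1})$. An open level produces strays only in that event, so their rate is $O(h^{1-M_1})$.

**Closed levels.** We first show that $p=\mathbb P(Y=0)$ is small.

Call a ring of the $\kappa$-clock *successful* if $Y=0$ just before it and the level stays regular for the next $t_*$ time units. Successful rings are at least $t_*$ apart. By the Mecke formula for Poisson processes, their rate is $\kappa\varrho$, where $\varrho$ is the probability that an extra ring inserted at time $0$ is successful. Hence

$$\varrho\le\frac1{\kappa t_*}=\kappa. \tag{9}$$

To bound $\varrho$ from below, work on the event $\{Y(-T_0)=0\}$. By (6), we can couple the pool at time $-T_0$ with a sample from $\pi^0$, losing probability at most $h^{-M_1}$. Run this ideal copy without strays, using rates $a^0$ until time $0$ and rates $a^1$ afterwards.

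At time $0$ the copy lies in $\mathcal H$ with probability at least $h^{-4}$. Both $\pi^0$ and $\pi^1$ are uniform over the vacancy vectors in $\mathcal H$, with the same law of phases. By Lemma 3, the conditional law of the copy is therefore

$$\pi^1(\cdot\mid\mathcal H)\le h^{2K}\pi^1 .$$

Under $\pi^1$, the flux into any vacancy vector $v$ is at most $Ch^2\pi^1(v)$. So, given $\mathcal H$, the copy visits an irregular $v$ during $[0,t_*]$ with probability at most

$$Ch^{2K+2-c_0A}\,t_*\le\tfrac12 .$$

Discard the events that another ring occurs in $[-T_0,0)$, or that a lower level produces a stray in $[-T_0,t_*]$. Their total probability is at most $\kappa T_0+\kappa^3(T_0+t_*)=O(\kappa)$. On the remaining event, the actual pool follows the copy until the level is first irregular at a time $t\ge0$.

It remains to exclude that the spare servers fill up first. Before time $0$, their input respects the quotas by Lemma 4(b). From time $0$ until the level is irregular, their input rate is at most

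$$h\big(\Lambda_r-(1-\delta)b\big)\le h(\Lambda_r-b+\zeta/4).$$

A Poisson tail bound shows that the quotas are respected in this period too, except with probability $Ct_*\exp(-h/C)$. Lemma 4(a) now applies. Altogether,

$$\varrho\ge\tfrac12\,p\,h^{-4}-h^{-M_1}-C\kappa-Ct_*\exp(-h/C).$$

With (9), this gives $p=O(h^{4-M_1})$. Strays arise only under the token rule. By (8), their rate is at most $Ch(p+\kappa)\le h^{-M}$.

Finally, fix a pool server $s$ and put $p_i=\mathbb P(Y=1,\,v_s=i)$. For regular $v$ with $v_s=1$, the rate (3) is at least $h/(C\log h)$. For $v_s\ge2$ it is at least $h/C$. Equations (5) and (8) give

$$p_1\le\frac{C\log h}h+\kappa,\qquad p_i\le\frac Ch\big(p_{i-1}+h^{-M_1}\big)\quad(i\ge2).$$

The idle probability is at most $p+p_{B_s}\le Ch^{-B_s}\log h+h^{-M}$. Letting $N\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 1, Part 1

Write $\lambda(\cdot)$ and $c(\cdot)$ for sums over sets. Write $\mathcal K(\mathcal J')$ for the groups available to some type in $\mathcal J'$. Let $\mathcal J_0$ be an inclusion-maximal maximizer of $\lambda(\mathcal J')-c(\mathcal K(\mathcal J'))$, possibly empty, and put $\mathcal K_0=\mathcal K(\mathcal J_0)$. Removing types from $\mathcal J_0$, or adding types to it, gives two facts.

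- Every $\mathcal G\subseteq\mathcal K_0$ is available to types of $\mathcal J_0$ whose total rate is at least $c(\mathcal G)$.
- Every nonempty $\mathcal J'$ disjoint from $\mathcal J_0$ satisfies $\lambda(\mathcal J')<c(\mathcal K(\mathcal J')\setminus\mathcal K_0)$.

By Hall's theorem, a maximum flow saturates $\mathcal K_0$ with $\mathcal J_0$ and serves all other types outside $\mathcal K_0$. So $y^*=c$ on $\mathcal K_0$, and elsewhere $y^*$ is the optimal vector of the remaining farm.

Withhold a small fraction of each remaining group. By the second fact, all remaining types can still be served. For generic fractions, the reduced farm satisfies Condition 1. Rounding server numbers changes capacities by $O(1/h)$, which affects none of the estimates above.

Run TAP on the reduced farm. Place the withheld servers above all its levels, so that they receive only strays. Let $(\mathcal J_0,\mathcal K_0)$ be a last level that uses the token rule. The proof of part 2 applies to the reduced farm, and makes the stray rate smaller than any prescribed power of $1/h$.

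For the last level, the first fact gives (4) with $\psi=0$. Thus $Q=O(h^{K+1})$, and (6) still holds.

Fix $\eta>0$. Once a list has exhausted the buffers of $\eta h$ servers, each further entry from a group already present has total weight factor at most $1-\eta/C$. Exhausting $2\eta h$ servers requires at least $\eta h-1$ further entries. Its $\pi^0$-probability is therefore at most

$$Ch^{K+2}\exp(-\eta^2h/C).$$

Hence the idle fraction in $\mathcal K_0$ tends to zero.

The optimal vector of the reduced farm tends to the restriction of $y^*$ as the withheld fractions vanish. This is because its partial sums are maximum-flow values, which are continuous in the capacities. Letting the fractions decrease sufficiently slowly with $h$ gives $y\to y^*$. ∎

## Appendix E: Proof of Theorem 2

Put $w_k=1-e^*d_k$ for $k\le K$, and $w_{K+1}=0$. From (1) and Lemma 1,

$$\big(e^*-e(y)\big)\Big(P_0+\sum_kd_ky_k\Big)=\sum_{k\text{ saturated}}(w_k-w_{\ell(k)})(c_k-y_k)+\sum_{j,k}(w_{\ell(j)}-w_{\ell(k)})\,x_{jk}. \tag{10}$$

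Indeed, the left side equals $\sum_kw_k(y_k^*-y_k)$, and $x^*$ uses only edges within a level.

Under the hypotheses, all coefficients in the first sum are positive. Those in the second are positive when $\ell(k)\neq\ell(j)$, and zero otherwise. The power factor on the left is bounded above.

Below, probabilities are long-run time averages. Let $n_s$ be the number of jobs at server $s$. Under any policy, jobs enter $s$ at rate at most $Ch$. Equating crossings between $n$ and $n+1$ gives

$$\mu_s\,\mathbb P(n_s=n+1)\le Ch\,\mathbb P(n_s=n).$$

Therefore

$$\mathbb P(n_s=0)\ge\frac{h^{-B_s}}C,\qquad\mathbb P(n_s=0)\ge\frac{h^{-(B_s-1)}}C\,\mathbb P(n_s<B_s). \tag{11}$$

Applying the first bound to a saturated group with buffer $B$, and using (10), proves the first claim.

Now suppose that all saturated groups have buffer $B$ and that level $r$ is closed. Choose one of its types $j$ with $r\notin\mathcal K_j$. The groups of level $r$ available to $j$ are all saturated. Let $V$ be their total number of vacancies. Let $hz$ be the rate of type-$j$ jobs that are placed outside level $r$ or blocked.

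If $z>h^{-1/2}$, the second sum in (10) proves the claim. So suppose that $z\le h^{-1/2}$.

Poisson arrivals give $\lambda_j\mathbb P(V=0)\le z$. Downward crossings from $i+1$ to $i$ occur at rate at least $h(\lambda_j\mathbb P(V=i+1)-z)$. Upward crossings occur at rate at most $Ch\,\mathbb P(V=i)$. Thus

$$\lambda_j\mathbb P(V=i+1)\le C\,\mathbb P(V=i)+z,$$

and induction gives $\mathbb P(V\le i)\le C^{i+1}h^{-1/2}$. It follows that $\mathbb EV\ge(\log h)/C$.

At least $V/B$ servers in these groups are non-full. By the second bound in (11), their mean number of idle servers is at least $h^{1-B}(\log h)/C$. Dividing by $h$ and using (10) proves the second claim. ∎
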